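\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1 (Informal)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ANN}{k\textup{-ANN}}

\title{\textbf{Real-Time Personalization with Simple Transformers:\\ A Short Proof by Dynamic Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Under a transformer model, the reward of a recommended item depends on the items shown beside it, so the best set is hard to find. An, Li, Nemala and Visotsky (2025) showed that for a single self-attention layer, a near-optimal set can be found in time sub-linear in the number of items, provided the attention matrix is close to a matrix of low non-negative rank. Their ranking algorithm nests four enumerations around a linear-programming rounding procedure.

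We give a short, self-contained proof of their theorem. We round the data so that all attention outputs of a set are determined by one integer vector, the sum of vectors attached to its items. Once this sum is fixed the objective is additive, and a knapsack recursion maximizes it exactly. The argument allows factors with negative entries. In fixed embedding dimension it therefore needs no rank hypothesis, and its ranking phase is linear in the number of recommended items for every fixed accuracy.
\end{abstract}

\section{Introduction}

A personalization system must choose at most $k$ out of $n$ items for each arriving user, without time to look at all $n$. When rewards add up across items, this is a nearest neighbor query. When they come from a self-attention layer, adding one item changes the reward of every other item, and a nearest neighbor query no longer suffices.

\paragraph{Retrieval and Ranking with Simple Transformers:}
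\citet{an2025} study this problem for \emph{simple transformers}, which have one self-attention layer. Their main theorem gives a near-optimal algorithm in two phases. A retrieval phase reduces the $n$ items to a small pool, and a ranking phase optimizes over the pool. Most of their proof concerns ranking. It enumerates partial solutions, softmax denominators, numerators together with objective values, and a second family of partial solutions. In each case it solves two linear programs and rounds a vertex. This leaves two questions:
\begin{enumerate}
\item \textbf{Simplicity:} Can the ranking problem be solved directly?
\item \textbf{Assumptions:} Does the non-negativity of the low-rank factors matter?
\end{enumerate}

\subsection{Our Contributions}

\paragraph{Ranking by One Recursion.}
We round the instance first and then solve the rounded problem exactly. There is one enumeration, and there are no linear programs or partial solutions. Every error in the attention outputs is controlled by one inequality for weighted averages (Lemma~\ref{lem:avg}).

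\paragraph{The Theorem without a Rank Hypothesis.}
The recursion ignores the signs of the factors, so we can apply it to the Taylor expansion of the exponential. This gives the guarantee of \citet{an2025} in a stronger form.

\begin{informal}
In fixed embedding dimension and with bounded data, the objective can be optimized up to an error of $\epsilon$ in each attention output and a further loss of $\epsilon k$. The cost is that of the nearest neighbor queries plus a term linear in $k$.
\end{informal}

\subsection{Literature Review}

\paragraph{Optimization under Simple Transformers.}
The model, the theorem and the retrieval algorithm are due to \citet{an2025}, as is the plan of making the objective additive by fixing a few linear statistics of the solution. We keep their retrieval algorithm and analyze it from scratch. Their ranking phase is related to the approximation schemes for low-rank binary programs of \citet{elbassioni2014}. We know of no other proof of their theorem.

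\paragraph{Rounding and Dynamic Programming.}
Rounding followed by dynamic programming is the classical approach to knapsack problems \citep{ibarra1975}. The closest precedent for our ranking phase is the scheme of \citet{desir2022} for assortment optimization under a mixture of logit models, which guesses numerators and denominators and runs a knapsack recursion on rounded coefficients. See also \citet{mittal2013}. Optimizing only over bundles of equal size is an idea we take from \citet{dobzinski2010}.

\paragraph{Low-Rank Approximation of Attention.}
The Taylor features in Lemma~\ref{lem:fact} are standard \citep{cotter2011}, and \citet{alman2023} use polynomial approximation to compute attention quickly. \citet{an2025} mention such approximations, but their ranking algorithm requires non-negative factors.

\section{Model}

\subsection{Simple Transformers}

Item $i\in[n]$ has query and key vectors $q_i,k_i\in\mathbb{R}^{d}$, a value vector $v_i\in\mathbb{R}^{d_v}$, and a non-decreasing reward function $f_i:\mathbb{R}\to\mathbb{R}$. Here $d=d_{kq}\ge1$. The vectors form the rows of matrices $Q,K,V$, and $W=\mathrm{softmax}(QK^\top)$. Let $\tau$ be the number of distinct reward functions. For a user $u\in\mathbb{R}^{d_v}$ and a non-empty set $S\subset[n]$, put
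\[
z_j=v_j^\top u,\qquad w_{ij}=\exp(q_i^\top k_j),\qquad
y_i(S)=\frac{\sum_{j\in S}w_{ij}z_j}{\sum_{j\in S}w_{ij}}.
\]
We call $y_i(S)$ the \emph{attention output} of item $i$. In the form in which \citet{an2025} analyze it, the problem is
\begin{equation}\tag{$\mathsf{P}$}
\OPT=\max_{S\subset[n],\ |S|\le k}\ \sum_{i\in S}f_i(y_i(S)).
\end{equation}
The empty set has value $0$, so $\OPT\ge0$. The sensitivity of the rewards is described by functions $0\le g\le1$ and $h\ge0$, with $g(0)=h(0)=0$, such that
\begin{equation}\label{eq:gh}
f_i(x-t)\ge(1-g(t))f_i(x)-h(t)\qquad\text{for all } i,\ x\text{ and } t\ge0.
\end{equation}

Let $Z=\max_j|z_j|$. Let $R\ge1$ be an upper bound, known in advance, on $Z$ and on all of $\|q_i\|_2$, $\|k_i\|_2$ and $f_i((Vu)_{\max})$. The letter $C$ denotes a constant that depends only on $R$ and may change between occurrences.

\subsection{Approximate Nearest Neighbor}

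\begin{definition}
An \emph{$\epsilon$-Approximate $k$-Nearest Neighbor algorithm} preprocesses $n$ points of $\mathbb{R}^{d_v}$. Given any query, it returns $k$ distinct points such that, for each $\ell\le k$, the inner product of the query with the $\ell$-th of them is at least the $\ell$-th largest inner product minus $\epsilon$. Its expected amortized runtime is denoted by $\ANN(n,d_v,k,\epsilon)$.
\end{definition}

As in \citet{an2025}, this runtime is assumed concave in $n$. Being non-negative, it is then non-decreasing in $n$. It is at least $k$, the size of the output. A set of at most $k$ points is returned whole at the cost of one query, and returned items come with their values $z_j$. Work that does not depend on the user is done offline and is not counted. Arithmetic, rounding and evaluating $f_i$ take unit time.

\section{Main Result}

Suppose that $W'$ satisfies $1-\gamma\le W_{ij}/W'_{ij}\le1+\gamma$ for all $i,j$ and is given with a non-negative factorization of rank $r_+$. Theorem~1 of \citet{an2025} asserts that one can then achieve
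\begin{equation}\label{eq:srcvalue}
\ALG\ge\bigl(1-g(\epsilon)-2g(\gamma)-2g((1+\gamma)\epsilon)\bigr)\OPT-(\epsilon+h(\epsilon))k
\end{equation}
with expected amortized runtime
\begin{equation}\label{eq:srctime}
O\Bigl(\epsilon^{-2d}\,\tau\cdot\ANN\bigl(\tfrac n\tau,d_v,k,\epsilon\bigr)+\epsilon^{-2dr_+^2/\epsilon}(1+\gamma)^{r_+}(\tau k)^{r_+^2/\epsilon}\Bigr).
\end{equation}
Since $\OPT\le Rk$, the empty set meets this guarantee when $\epsilon>R$. We assume $0<\epsilon\le R$ from now on.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Without using $W'$, our algorithm achieves
\[
\ALG\ge(1-g(\epsilon))\,\OPT-(\epsilon+h(\epsilon))k
\]
with expected amortized runtime
\[
O\Bigl(\epsilon^{-2d}\,\tau\Bigl[\ANN\bigl(\tfrac n\tau,d_v,k,\epsilon\bigr)+2^{1/\epsilon}k\Bigr]\Bigr),
\]
where the hidden constant depends only on $R$ and $d$. In particular, \eqref{eq:srcvalue} and \eqref{eq:srctime} hold for every $\gamma\ge0$ and $r_+\ge1$.
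\item[\textup{(b)}] Using $W'$, our algorithm achieves
\[
\ALG\ge(1-g(\epsilon))(1-g(2\gamma Z))^2\,\OPT-\bigl(\epsilon+h(\epsilon)+2h(2\gamma Z)\bigr)k
\]
with expected amortized runtime at most
\[
(C/\epsilon)^{2d}\,\tau\Bigl[\ANN\bigl(\tfrac n\tau,d_v,k,\epsilon\bigr)+k^{4r_++4}(Cr_+/\epsilon)^{8r_++6}\Bigr].
\]
\end{enumerate}
\end{theorem}

The following points compare this with the original statement.
\begin{itemize}
\item \citet{an2025} let the constant in \eqref{eq:srctime} depend on the norms of the queries and keys, $(Vu)_{\max}$, $\max_i f_i((Vu)_{\max})$ and $W_{\min}$. Since $W_{\min}\le1/n$, this formally permits any dependence on $n$, and hence brute force. Our constants do not depend on $W_{\min}$. They do depend on $d$, and on $Z$ rather than $(Vu)_{\max}$. The same is true of the explicit bounds behind \eqref{eq:srctime}: their Phase One bound contains a factor $(C/\epsilon)^{2d}$, and their Phase Two bound involves $(Vu)_{\min}$.

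\item Their Phase Two guarantee also loses terms of the form $k\,h(2\gamma(Vu)_{\max})$, which do not appear in \eqref{eq:srcvalue}. Part (a) proves \eqref{eq:srcvalue} as printed, with no such term, but our bound on its constant is worse than exponential in $d$. Part (b) keeps this loss and has explicit dependence on $d$. It covers their regime $d=o(\log n)$, $r_+=O(1)$, with an exponent of $k$ that no longer depends on $\epsilon$.

\item Part (a) does not conflict with the lower bounds of \citet{an2025}. Those concern exact or purely multiplicative guarantees for steep reward functions, for which $h(\epsilon)$ is large.
\end{itemize}

\section{Algorithm and Proof of Main Theorem}

We measure errors in the argument of the reward functions and use \eqref{eq:gh} only at the end. For $t\ge0$, let
\[
F_t(S)=\sum_{i\in S}f_i\bigl(y_i(S)-t\bigr).
\]
Then $F_0$ is the objective of $\mathsf{P}$, and $F_t(S)$ is non-increasing in $t$. Each term of the sum is at most $R$, because $y_i(S)\le(Vu)_{\max}$. Our one analytic tool is the following standard inequality.

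\begin{lemma}\label{lem:avg}
Let $\mu$ and $\mu'$ be the averages of numbers $z_j\in[-Z,Z]$ under non-negative weights $\omega_j$ and $\omega'_j$, each with positive sum. Then
\[
|\mu-\mu'|\le2Z\,\frac{\sum_j|\omega_j-\omega'_j|}{\sum_j\omega_j}.
\]
In particular, if $|\omega_j-\omega'_j|\le\alpha\,\omega_j$ for all $j$, then $|\mu-\mu'|\le2\alpha Z$.
\end{lemma}

\begin{proof}
Since $\sum_j\omega'_j(z_j-\mu')=0$, we have $(\mu-\mu')\sum_j\omega_j=\sum_j(\omega_j-\omega'_j)(z_j-\mu')$. Now use $|z_j-\mu'|\le2Z$.
\end{proof}

\subsection{Phase One (Retrieval)}\label{sec:one}

Offline, we group items that have the same reward function and nearly the same query and key. When the user arrives, we retrieve approximately the best $k$ items of each group.

\begin{proposition}[Phase One]\label{prop:one}
Let $L=(257R^3/\epsilon)^{2d}$. In expected amortized runtime $L\tau\cdot\ANN(n/\tau,d_v,k,\epsilon)$ we can find a set $I$ of at most $L\tau k$ items with the following property. For every $S\subset[n]$ with $|S|\le k$, there is $S'\subset I$ with $|S'|=|S|$ and
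\[
F_t(S')\ge F_{t+\epsilon/2}(S)\qquad\text{for all }t\ge0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:one}.

\subsection{Phase Two (Ranking)}\label{sec:two}

Put $\Lambda=2e^{R^2}$, so that $2/\Lambda\le w_{ij}\le\Lambda/2$.

\begin{definition}
Let $0\le\gamma\le1/2$. An \emph{$(r,\gamma)$-factorization} consists of vectors $a_i,b_j\in[-\Lambda,\Lambda]^r$ such that the numbers $w'_{ij}=a_i^\top b_j$ satisfy
\begin{equation}\label{eq:fact}
|w_{ij}-w'_{ij}|\le\gamma\,w'_{ij}\qquad\text{for all }i,j.
\end{equation}
\end{definition}

Inequality \eqref{eq:fact} by itself implies $1/\Lambda\le w'_{ij}\le\Lambda$. The two parts of Theorem~\ref{thm:main} differ only in the factorization used.

\begin{lemma}\label{lem:fact}
\textup{(a)} For every $0<\gamma\le1/2$, we can construct an $(r,\gamma)$-factorization with $r\le(C\log(1/\gamma))^d$.
\textup{(b)} If $W'$ is given and $\gamma\le1/2$, we can construct an $(r_+,\gamma)$-factorization.
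\end{lemma}

\begin{proposition}[Phase Two]\label{prop:two}
Given a set $I$ of $m$ items and an $(r,\gamma)$-factorization, we can find $\hat S\subset I$ with $|\hat S|\le k$ such that
\[
F_0(\hat S)\ge F_{4\gamma Z+\epsilon/4}(S)-\epsilon k\qquad\text{for every }S\subset I\text{ with }|S|\le k.
\]
The runtime is at most $m\cdot\min\bigl\{k^{4r+3}(Cr/\epsilon)^{8r+6},\ (Cr/\epsilon)^{56r^2}\bigr\}$.
\end{proposition}

Both proofs are in Appendix~\ref{app:two}. The algorithm of Proposition~\ref{prop:two} has three steps.
\begin{enumerate}
\item \textbf{Rounding:} Round $b_j$ and $z_j$ to a grid. Each item receives an integer \emph{signature}, and the rounded attention outputs of a set depend only on the sum of its signatures.
\item \textbf{Bundling:} Select items of equal signature only in bundles of a fixed size. This step serves only to make the second runtime bound independent of $k$.
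\item \textbf{Dynamic Programming:} For each possible sum of signatures, find the best set with that sum by a knapsack recursion. Return the best set found.
\end{enumerate}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ be optimal for $\mathsf{P}$. Run Phase One, and then run Phase Two on the $m\le L\tau k$ retrieved items with an $(r,\gamma)$-factorization. Propositions~\ref{prop:one} and~\ref{prop:two} give
\begin{equation}\label{eq:chain}
\ALG\ge F_{4\gamma Z+3\epsilon/4}(S^*)-\epsilon k.
\end{equation}

(a) Use Lemma~\ref{lem:fact}(a) with accuracy $\gamma=\epsilon/(16R)$. The shift in \eqref{eq:chain} is then at most $\epsilon$, and \eqref{eq:gh} gives $F_\epsilon(S^*)\ge(1-g(\epsilon))\OPT-kh(\epsilon)$. Since $r\le(C\log(16R/\epsilon))^d$, Phase Two takes time at most
\[
m\,(Cr/\epsilon)^{56r^2}=m\exp\bigl(O(\log^{2d+1}(16R/\epsilon))\bigr)=O\bigl(\epsilon^{-2d}\,2^{1/\epsilon}\tau k\bigr).
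\]
This proves both bounds in (a). The first implies \eqref{eq:srcvalue}, because $g\ge0$ and $\OPT\ge0$. For $\epsilon\le1$, the second implies \eqref{eq:srctime} because $\epsilon^{-2d}2^{1/\epsilon}\tau k\le4\epsilon^{-2d/\epsilon}(\tau k)^{1/\epsilon}$. For $\epsilon>1$, the term $2^{1/\epsilon}k\le2k$ is absorbed by the cost of a query.

(b) If $\gamma\le1/2$, use Lemma~\ref{lem:fact}(b) and the first runtime bound of Proposition~\ref{prop:two}. If $\gamma>1/2$, no ranking is needed. Let $Z_I=\max_{j\in I}|z_j|$, and select in linear time at most $k$ items of $I$ maximizing $\sum_i f_i(-Z_I)$. Attention outputs within $I$ lie in $[-Z_I,Z_I]$, so this set has value at least $F_{2Z}(S)$ for every feasible $S\subset I$. As $2Z\le4\gamma Z$, \eqref{eq:chain} holds again. In both cases, apply \eqref{eq:gh} twice with $t=2\gamma Z$ and once with $t=\epsilon$.
\end{proof}

\section{Conclusion}

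After rounding, ranking under a simple transformer is a family of knapsack problems with a common recursion. This gives a short proof of the theorem of \citet{an2025}, and shows that its rank hypothesis can be dropped when the embedding dimension is fixed. We have not optimized the constants, and we make no claim about practical running time.

\begin{thebibliography}{9}
\small

\bibitem[Alman and Song(2023)]{alman2023}
Alman J, Song Z (2023) Fast attention requires bounded entries. \emph{Advances in Neural Information Processing Systems} 36.

\bibitem[An et~al.(2025)]{an2025}
An L, Li AA, Nemala V, Visotsky G (2025) Near-optimal real-time personalization with simple transformers. arXiv:2503.00608. We refer to the revised version, which has this title.

\bibitem[Blum et~al.(1973)]{blum1973}
Blum M, Floyd RW, Pratt V, Rivest RL, Tarjan RE (1973) Time bounds for selection. \emph{Journal of Computer and System Sciences} 7(4):448--461.

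\bibitem[Cotter et~al.(2011)]{cotter2011}
Cotter A, Keshet J, Srebro N (2011) Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

\bibitem[D\'esir et~al.(2022)]{desir2022}
D\'esir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. \emph{Operations Research} 70(2):893--904.

\bibitem[Dobzinski and Nisan(2010)]{dobzinski2010}
Dobzinski S, Nisan N (2010) Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research} 37:85--98.

\bibitem[Elbassioni and Nguyen(2014)]{elbassioni2014}
Elbassioni K, Nguyen TT (2014) Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050.

\bibitem[Ibarra and Kim(1975)]{ibarra1975}
Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22(4):463--468.

\bibitem[Mittal and Schulz(2013)]{mittal2013}
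Mittal S, Schulz AS (2013) A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. \emph{Operations Research} 61(2):386--397.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:one}}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\rho=\epsilon/(64R^2)$. Choose a maximal $\rho$-separated subset of the points $(q_i,k_i)\in\mathbb{R}^{2d}$, and assign each item to a chosen point within distance $\rho$. All points have norm at most $2R$, so a volume comparison shows that at most $(1+4R/\rho)^{2d}\le L$ are chosen. Two items belong to the same \emph{class} if they have the same chosen point and the same reward function.

In each class, run the nearest neighbor algorithm with query $4u$ and accuracy $\epsilon$, which gives accuracy $\epsilon/4$ for $u$.\footnote{Equivalently, query $u$ with accuracy $\epsilon/4$. The retrieval phase of \citet{an2025} likewise uses a constant multiple of $\epsilon$.} Let $I$ be the set of all returned items, so $|I|\le L\tau k$. If $n_\ell$ items have the $\ell$-th reward function, then by monotonicity and concavity the total cost is at most
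\[
L\sum_{\ell=1}^{\tau}\ANN(n_\ell,d_v,k,\epsilon)\le L\tau\cdot\ANN(n/\tau,d_v,k,\epsilon).
\]

Let $|S|\le k$. In each class, map the member of $S$ with the $\ell$-th largest $z_j$ to the $\ell$-th returned item. (A class returned whole is mapped identically.) This defines an injection $\pi:S\to I$ that preserves classes and satisfies $z_{\pi(j)}\ge z_j-\epsilon/4$. For $i,j\in S$,
\[
|q_{\pi(i)}^\top k_{\pi(j)}-q_i^\top k_j|\le R\|q_{\pi(i)}-q_i\|_2+R\|k_{\pi(j)}-k_j\|_2\le4R\rho\le1.
\]
Since $|e^x-1|\le2|x|$ for $|x|\le1$, it follows that $|w_{\pi(i)\pi(j)}-w_{ij}|\le8R\rho\,w_{ij}$. By Lemma~\ref{lem:avg}, replacing the weights $w_{ij}$ by $w_{\pi(i)\pi(j)}$ changes $y_i(S)$ by at most $16R^2\rho=\epsilon/4$. Replacing each $z_j$ by $z_{\pi(j)}$ then lowers it by at most $\epsilon/4$. Thus $y_{\pi(i)}(\pi(S))\ge y_i(S)-\epsilon/2$. As $f_{\pi(i)}=f_i$ is non-decreasing, $S'=\pi(S)$ has the required property.
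\end{proof}

\section{Proofs in Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:fact}]
(a) Let $D=\lceil\log_2(2e^{3R^2}/\gamma)\rceil$. Let $\psi(x)$ be the vector with entries $x^\alpha/\sqrt{\alpha!}$, where $\alpha$ runs over the multi-indices of degree at most $D$. It has at most $(D+1)^d\le(C\log(1/\gamma))^d$ entries. By the multinomial theorem,
\[
\psi(x)^\top\psi(x')=\sum_{\ell\le D}\frac{(x^\top x')^\ell}{\ell!}.
\]
Take $a_i=\psi(q_i)$ and $b_j=\psi(k_j)$. Their squared norms are at most $e^{R^2}$, so their entries lie in $[-\Lambda,\Lambda]$. Moreover,
\[
|w_{ij}-w'_{ij}|\le\sum_{\ell>D}\frac{R^{2\ell}}{\ell!}\le2^{-D}e^{2R^2}\le\frac\gamma2\,w_{ij}.
\]
Hence $w'_{ij}\ge w_{ij}/2$, and \eqref{eq:fact} follows.

(b) Write $W'=AB^\top$ with $A,B\ge0$. We may assume that $B$ has no zero column. Multiply row $i$ of $A$ by $\sum_jw_{ij}$. The rows $a_i$ of $A$ and $b_j$ of $B$ now satisfy \eqref{eq:fact}. Scale each column of $B$ to have largest entry $1$, and scale the columns of $A$ inversely. For each $\ell$ there is a $j$ with $b_{j\ell}=1$, so $0\le a_{i\ell}\le a_i^\top b_j\le\Lambda$.
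\end{proof}

The rest of this appendix proves Proposition~\ref{prop:two}. All items considered lie in $I$. Replacing $Z$ by $\max_{j\in I}|z_j|$ only strengthens the claim, so we may assume that $Z$ is known.

\subsection{Step 1: Rounding}

Let $N=\lceil36Rr\Lambda^2/\epsilon\rceil$. Round $z_j$ and the entries of $b_j$ toward zero to multiples of $1/N$, obtaining $\hat z_j$ and $\hat b_j$. The weights $\hat w_{ij}=a_i^\top\hat b_j$ satisfy
\[
|\hat w_{ij}-w'_{ij}|\le\frac{r\Lambda}{N}\le\frac{\epsilon}{36R}\,w'_{ij},
\]
so they are positive. Let $\hat y_i(S)$ be the average of $\hat z_j$ over $j\in S$ with weights $\hat w_{ij}$. Use Lemma~\ref{lem:avg} to compare both $w$ and $\hat w$ with $w'$, and add the error in $\hat z_j$. This gives
\[
|\hat y_i(S)-y_i(S)|\le2\gamma Z+\frac{\epsilon}{18}+\frac1N\le\eta,\qquad\text{where }\eta=2\gamma Z+\frac{\epsilon}{12}.
\]
The rounded objective $G(S)=\sum_{i\in S}f_i(\hat y_i(S)-\eta)$ therefore satisfies
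\begin{equation}\label{eq:sandwich}
F_0(S)\ge G(S)\ge F_{2\eta}(S).
\end{equation}

The \emph{signature} of item $j$ is the integer vector
\[
c_j=\bigl(1,\ N\hat b_j,\ N^2\hat z_j\hat b_j\bigr)\in\mathbb{Z}\times\mathbb{Z}^r\times\mathbb{Z}^r.
\]
Its entries have absolute value at most $M=\lceil R\Lambda N^2\rceil$, so there are at most $T=(2M+1)^{2r}$ distinct signatures. Write $c(S)=\sum_{j\in S}c_j$. If $c(S)$ is a positive multiple of $\theta=(\theta_0,\theta_1,\theta_2)$ and $S\ne\emptyset$, then for every $i\in I$ we have $a_i^\top\theta_1>0$ and
\begin{equation}\label{eq:ratio}
\hat y_i(S)=\frac{a_i^\top\theta_2}{N\,a_i^\top\theta_1}.
\end{equation}

\subsection{Step 2: Bundling}

Let $\delta=\epsilon^2/(24R^2\Lambda^2)$, so that $\delta\le\epsilon/R\le1$. Put $s=\lceil\delta k/T\rceil$ and $p=\lfloor k/s\rfloor$. Then $1\le p\le\min\{k,T/\delta\}$. Call a set \emph{bundled} if its number of items of each signature is a multiple of $s$. We claim that every $S$ with $|S|\le k$ has a bundled subset $S'$ such that
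\begin{equation}\label{eq:bundle}
F_{2\eta}(S')\ge F_{2\eta+\epsilon/12}(S)-\epsilon k.
\end{equation}

If $|S|\le\epsilon k/R$, the right side is at most $0$, and we take $S'=\emptyset$. Otherwise, delete at most $s-1$ items of each signature to obtain a bundled set $S'$. This deletes at most $T(s-1)<\delta k<|S|$ items, whose terms in $F_{2\eta+\epsilon/12}(S)$ add up to at most $R\delta k\le\epsilon k$. Lemma~\ref{lem:avg}, with the weights of the deleted items set to zero, gives
\[
|y_i(S')-y_i(S)|\le2R\,\frac{\Lambda^2\delta k}{|S|}\le\frac{2R^2\Lambda^2\delta}{\epsilon}=\frac{\epsilon}{12}.
\]
Summing over the remaining items proves \eqref{eq:bundle}.

Let $\hat S$ maximize $G$ over bundled sets of size at most $k$. By \eqref{eq:sandwich} and \eqref{eq:bundle},
\[
F_0(\hat S)\ge G(\hat S)\ge G(S')\ge F_{2\eta}(S')\ge F_{4\gamma Z+\epsilon/4}(S)-\epsilon k.
\]
This is the required guarantee. It remains to compute $\hat S$.

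\subsection{Step 3: Dynamic Programming}

A bundled set $S$ has size at most $k$ exactly when $c(S)/s$ lies in the box
\[
\Theta=\{0,\dots,p\}\times\{-pM,\dots,pM\}^{2r}.
\]
Fix $\theta\in\Theta$ with $\theta_0\ge1$ and $a_i^\top\theta_1>0$ for all $i\in I$. Give item $i$ the profit
\[
\phi_i=f_i\Bigl(\frac{a_i^\top\theta_2}{N\,a_i^\top\theta_1}-\eta\Bigr).
\]
By \eqref{eq:ratio}, we have $G(S)=\sum_{i\in S}\phi_i$ whenever $c(S)=s\theta$. Maximizing $G$ over bundled sets with this sum is thus a knapsack problem.

Let $\sigma_1,\dots,\sigma_{m'}$ be the signatures that occur in $I$, so $m'\le m$. For $0\le\nu\le p$, let $P_\ell(\nu)$ be the total profit of the $\nu s$ most profitable items of signature $\sigma_\ell$, or $-\infty$ if there are too few. For $x\in\Theta$, let $H_\ell(x)$ be the largest profit of a bundled set that uses only $\sigma_1,\dots,\sigma_\ell$ and has $c(S)=sx$. Set $H_\ell(x)=-\infty$ if there is no such set or if $x\notin\Theta$. Then $H_0(0)=0$, all other values of $H_0$ are $-\infty$, and
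\[
H_\ell(x)=\max_{0\le\nu\le p}\bigl\{H_{\ell-1}(x-\nu\sigma_\ell)+P_\ell(\nu)\bigr\}\qquad(x\in\Theta).
\]
So $H_{m'}(\theta)$ is the maximum of $G$ over bundled sets with $c(S)=s\theta$, and backtracking finds a maximizer. The best of these sets over all $\theta$, or the empty set if that is better, is $\hat S$.

\paragraph{Runtime Analysis:}
For one $\theta$, the profits take time $O(mr)$. The values $P_\ell(\nu)$ take time $O(mp)$, since any given number of largest entries of a list can be selected in linear time \citep{blum1973}. The recursion takes time $O(mrp|\Theta|)$. Since $r\le M$ and $|\Theta|\le(3pM)^{2r+1}$, the total over all $\theta$ is
\[
O\bigl(mrp|\Theta|^2\bigr)=O\bigl(m(3pM)^{4r+3}\bigr).
\]
Finally, $M\le(Cr/\epsilon)^2$. The bound $p\le k$ gives the first runtime in Proposition~\ref{prop:two}. The bound $p\le T/\delta\le(Cr/\epsilon)^{4r+2}$ gives the second, because $(4r+4)(4r+3)\le56r^2$. \qed

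\end{document}
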